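# A Randomized Subquadratic Algorithm for Integer Programming over a Finite Additive Group, with Disjoint Multiple-Choice Constraints and Polynomially Bounded Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gomory's group problem asks for a cheapest way to write an element of a finite abelian group as a sum of given elements. Glover studied it under additional constraints, among them upper bounds and multiple-choice constraints. When the multiple-choice sets are disjoint, the task is to pick one option from each of several classes. For $n$ options and a group of order $D$, dynamic programming takes time $O(nD)$, or $O(n+D^3)$ after a simple reduction.

For polynomially bounded integer costs, we give a Monte Carlo algorithm that finds the optimal values for all $D$ right-hand sides in time $\tilde O(n+D^{2-\varepsilon})$. With recent $(\min,+)$ algorithms as subroutines, one may take $\varepsilon=1/24000$ for every finite abelian group and $\varepsilon=1/40$ for cyclic groups.

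The method rests on a cancellation property. If every right-hand side is feasible, the optimal values with one class removed can be recovered from those of the whole problem, with at most $\frac12D\log_2D$ exceptions over all classes together. This bound is sharp.

## 1. Introduction

Consider an integer program written in terms of an optimal basis of its linear relaxation:

$$\text{Minimize } cx\quad\text{subject to } Ax+z=b,\qquad x,z\ge0 \text{ and integer},\tag{1}$$

where $c\ge0$. Gomory [10] observed that dropping the sign restriction on $z$ leaves a problem over a finite abelian group $G$:

$$\text{Minimize } \sum_j c_jx_j\quad\text{subject to } \sum_j A_jx_j=t \text{ in } G,\qquad x\ge0\text{ and integer}.\tag{2}$$

We write $D=|G|$. A solution of (2) is more likely to solve (1) if some of the lost restrictions are put back. For this purpose Glover [9] gave a least-cost enumeration that accommodates, among other restrictions, upper bounds and sets of variables of which at most one may be positive. He proved the method correct but did not bound its running time.

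Upper bounds, disjoint sets of this kind, and separable nonlinear costs all fit one form (see Section 8). There are $m$ *classes*. Class $i$ has a nonempty set $Q_i\subseteq G$ of *options*, and the option $z$, also written $(i,z)$, costs $f_i(z)$. The problem is to

$$\text{Minimize } \sum_i f_i(x_i)\quad\text{subject to }\sum_i x_i=t,\qquad x_i\in Q_i.\tag{3}$$

Let $n=\sum_i|Q_i|$, and let $F(t)$ be the optimal value, infinite if there is no solution. Put $f_i=\infty$ outside $Q_i$. Then $F=f_1*\cdots*f_m$, where

$$(f*f')(t)=\min_u\{f(u)+f'(t-u)\}$$

is the $(\min,+)$ convolution. We write $F_I$ for the value function of a set $I$ of classes, and $F_{-i}$ for that of all classes except $i$.

The group is given as a product of cyclic groups. We work on a word RAM, logarithms are binary, and $\tilde O$ hides powers of $\log(n+D)$. "With high probability" means with error at most $D^{-a}$, for any prescribed constant $a$.

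## 2. Solutions to (2) and (3)

Gomory's recursion solves (2) in $O(D)$ steps per variable. Cherniavskii, Gribanov, Malyshev and Pardalos [6] obtained the dependence $D^2/2^{\Omega(\sqrt{\log D})}$ by means of convolution over $G$. Alman and Vassilevska Williams [1] have since shown that $(\min,+)$ convolution can be done in truly subquadratic time.

For cyclic $G$, problem (2) with upper bounds is a bounded knapsack problem with weights at most $D$. Bringmann [4] and Jin [12] gave nearly quadratic algorithms for bounded and 0-1 knapsack, and Zhou [20] gave a truly subquadratic one. Chen, Lian, Mao and Zhang [5] come arbitrarily close to the exponent of convolution, for any fixed number of equations.

Those results do not allow multiple-choice constraints. For the multiple-choice knapsack problem with weights at most $w$, Pawlewicz [17] obtains time $O(n+w^4)$ and Zhou [19] obtains $\tilde O(n+w^{3.5})$. For (3), the usual recursion takes time $O(nD)$, which is easily reduced to $O(n+D^3)$ (Section 7). We know of no earlier bound for (3) that is subquadratic in $D$ and nearly linear in $n$, in the additive sense below, even for one right-hand side in a cyclic group.

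**Theorem 1.** *Suppose that two functions on $G$ with integer values of magnitude $D^{O(1)}$ can be convolved in time $T=\tilde O(D^{2-\delta})$, where $0<\delta\le1$. Put $\varepsilon=\min(\delta/6,\,1/40)$. If the costs in (3) are integers of magnitude $(n+D)^{O(1)}$, a randomized algorithm finds $F(t)$ for all $t\in G$, with high probability, in time*

$$\tilde O(n+D^{2-\varepsilon}).$$

*An optimal solution for any feasible $t$ can then be read off in time $\tilde O(m)$.*

The hypothesis holds for all finite abelian groups with $\delta=1/4000$, and for cyclic groups with $\delta>3/20$ (Section 7). These give $\varepsilon=1/24000$ and $\varepsilon=1/40$. Some fast convolution is unavoidable, since the case $m=2$ is a convolution.

The algorithm depends on two facts that hold for arbitrary real costs. Throughout, let

$$B=\tfrac12D\log D.$$

**Theorem 2.** *(a) If $F$ is finite everywhere, then for all but at most $B$ of the $mD$ pairs $(i,w)$,*

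$$F_{-i}(w)=\max_{g\in Q_i}\{F(w+g)-f_i(g)\}.$$

*(b) In any problem (3), one can keep one option of each class and at most $B+D-1$ further options without changing $F$.*

Part (a) is sharp. Take $G=\mathbb Z_2^d$ with the classes $\{0,e_i\}$; then $F_{-i}(w)=\infty$ for exactly $dD/2=B$ pairs. A single class with $Q_1=G$ shows that part (b) is within a factor $O(\log D)$ of best possible.

Several of our tools are borrowed. Discarding dominated choices is central to [9]. Bounds on the ranks of chosen items are used for knapsack in [4, 12], and the Kemperman–Scherk theorem is used for group-constrained matroid bases in [14]. Separating the items of a solution by a random partition follows [3]. The screening of options follows Clarkson [7], with the sampling argument of Gärtner and Welzl [8]. Our contribution lies in the cancellation property, its consequences for dominance, the iteration of Section 6, and the algorithm built from them.

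## 3. The Algorithm

We may assume that $D$ exceeds a suitable constant and that $2\le m\le n<D^3$. The other cases are treated in Section 7. All costs then have magnitude $D^{O(1)}$.

Call a problem *standard* if every class has $f_i(0)=0<f_i(z)$ for $z\neq0$, and there is a class numbered $0$ with $Q_0=G$. The *size* of a problem is $\sum_i(|Q_i|-1)$.

To make the input standard, translate each class so that a cheapest option is $0$, and subtract its cost. Multiply all costs by $n$, and add $0,1,\dots,|Q_i|-1$ to the options of class $i$, the zero option receiving $0$. The costs within each class are now distinct, and the old optimal values are recovered by division and rounding down. Finally adjoin a class $0$ whose nonzero options cost more than any choice from the other classes. It is used only when $t$ is otherwise infeasible.

We sometimes need unique optima. The isolation lemma [15] states that if $N$ objects receive independent uniform weights in $\{1,\dots,W\}$, then any fixed nonempty family of subsets has a unique lightest member with probability at least $1-N/W$. To *isolate* a problem with $f_i(0)=0\le f_i$, we multiply its costs by a large power of $D$ and add such weights to the nonzero options, with $W$ a smaller power of $D$. With high probability every $t$ then has a unique optimal solution, and it is optimal for the old costs.

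**Dominance.** For the value function $P$ of a standard problem, define

$$\varphi(h)=\max_u\{P(u+h)-P(u)\}.$$

An option $z$ of a class $i$ is *dominated* if some other $g\in Q_i$ satisfies

$$f_i(g)+\varphi(z-g)\le f_i(z).$$

The *mirror class* of $P$ has all of $G$ as options, with costs $P^-(e)=-P(-e)$.

**Remark 1.** The following are immediate from the definitions.

(i) $\varphi(0)=0$, $\varphi(h)\ge P(h)>0$ for $h\ne0$, and $\varphi(h+h')\le\varphi(h)+\varphi(h')$. Hence dominance is transitive, and only a cheaper option can dominate.

(ii) $P*\varphi=P$.

(iii) Convolving $P$ with a further class does not increase $\varphi$.

(iv) $(P*P^-)(-h)=-\varphi(h)$. Thus $\varphi$ costs one convolution.

The algorithm uses two subroutines.

- *Procedure A* (Section 5) solves a standard problem of small size for all right-hand sides. It has a parameter $L$.
- *Procedure B* (Section 6) takes a problem of size $\tilde O(D)$ and a list of pairs $(i,w)$. It returns $F_{-i}(w)$ for all but at most $B$ of the pairs and leaves the others unanswered.

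Put

$$K=\lceil D^\varepsilon\rceil,\qquad L=K^2,\qquad \kappa=D+\lceil B\rceil,\qquad N_0=(8B+20D)\lceil\log m\rceil .$$

**The main method**

1. Number the classes $1,\dots,m$ in uniformly random order. Set $P=f_0*f_1$ and $k=1$.
2. If $k\ge m$, stop with $F=P$. Otherwise compute $\varphi$ from $P$. The *batch* consists of the classes $k+1,\dots,\min(2k,m)$.
3. In each class of the batch, call the $\lceil D/K\rceil$ cheapest options (or all options, if there are fewer) *light*, and the rest *heavy*. Delete the dominated light options. As soon as more than $N_0$ nonzero light options have been retained since instruction 1, start again at 1 with the original classes.
4. Form the problem consisting of $P$, as class $0$, and the reduced batch. Isolate it. Repeat $\Theta(\log D)$ times: assign each class of the batch independently and uniformly to one of $2K$ *parts*, and screen each part as described below.
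5. Apply Procedure A to class $0$, the retained light options, and all heavy options selected in instruction 4. Remove the perturbation from the resulting values, and let them be the new $P$. Double $k$ and return to 2.

**Screening a part.** Initially $C$ is the set of heavy options of the part.

- (a) If $|C|\le8\kappa$, select all of $C$ and stop. Otherwise remove from $C$ a uniformly random set $H$ of $8\kappa$ options, and select them.
- (b) Let $R$ be the problem formed by class $0$, the retained light options of the part, and $H$. Compute its value function by Procedure A.
- (c) Adjoin to $R$ the mirror class of this function. Apply Procedure B to the pairs $(i,-z)$ with $(i,z)\in C$. If the answer for $(i,-z)$ is at least $-f_i(z)$, delete $(i,z)$ from $C$. Return to (a).

## 4. Justification of the Algorithm: Propositions and Proofs

Costs may be real in this section. The Kemperman–Scherk theorem [13, 18] states that if $X,Y$ are finite subsets of an abelian group, and some element has exactly one representation $x+y$ with $x\in X$ and $y\in Y$, then $|X+Y|\ge|X|+|Y|-1$.

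**Remark 2.** If some element has exactly one representation in $X_1+\dots+X_r$, where $X_k\subseteq G$, then $\sum_k(|X_k|-1)\le D-1$.

Indeed, every partial sum of that representation is also uniquely represented, so the theorem can be applied $r-1$ times.

**Proposition 1.** *Let $x$ be optimal for some right-hand side. Let $I_1,\dots,I_r$ be disjoint sets of classes, and let $c_k$ be the cost of $x$ on $I_k$. Then*

$$\sum_k\bigl|\{g:F_{I_k}(g)<c_k\}\bigr|\le D-1 .$$

*Proof.* Let $g_k$ be the sum of $x$ on $I_k$. By optimality, $F_{I_k}(g_k)=c_k$. Put $X_k=\{g_k\}\cup\{g:F_{I_k}(g)<c_k\}$. A second representation of $\sum g_k$ in $\sum X_k$ would give a cheaper solution, so Remark 2 applies. ∎

In particular, an optimal solution of a standard problem has at most $D-1$ nonzero components. This is Gomory's bound.

Now suppose that $F$ is finite. Order $G$ with $0$ first, and let $x(t)$ be the lexicographically first optimal solution for $t$. Call a pair $(i,w)$ *regular* if

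$$x_i(w+g)=g\quad\text{for some } g\in Q_i.\tag{4}$$

**Proposition 2.** *At most $B$ pairs are not regular. If (4) holds, then $F_{-i}(w)=F(w+g)-f_i(g)$.*

*Proof.* Deleting the $i$th component of $x(t)$ leaves the lexicographically first optimal solution, without class $i$, for the right-hand side $t-x_i(t)$. This proves the second statement. It also shows that $t-x_i(t)=t'-x_i(t')$ if and only if $x(t)$ and $x(t')$ agree outside class $i$.

Fix $i$, and let $d_1,d_2,\dots$ be the sizes of the nonempty fibres of the map $t\mapsto t-x_i(t)$. The regular $w$ form the image of this map, so the number of other $w$ is $\sum_k(d_k-1)$. Let $X=x(t)$ for a uniformly random $t$, and let $\mathsf H$ denote entropy. Since $d\log d\ge2(d-1)$ for positive integers $d$,

$$\mathsf H(X_i\mid X_j,\ j\ne i)=\frac1D\sum_kd_k\log d_k\ge\frac2D\sum_k(d_k-1).$$

On the other hand, as in Han's inequality [11],

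$$\sum_i\mathsf H(X_i\mid X_j,\ j\ne i)\le\sum_i\mathsf H(X_i\mid X_j,\ j<i)=\mathsf H(X)=\log D .$$

Summing over $i$ gives the first statement. ∎

Since $F(w+g)\le F_{-i}(w)+f_i(g)$ for every $g\in Q_i$, Theorem 2(a) follows.

**Proposition 3.** *Let $\varphi$ be formed from the value function of a standard problem. To all but at most $B$ of its nonzero options $(i,z)$ one can assign an element $h\ne0$ such that*

$$z-h\in Q_i\quad\text{and}\quad\varphi(h)\le f_i(z)-f_i(z-h).\tag{5}$$

*Different options of the same class receive different elements.*

*Proof.* Adjoin the mirror class of $F$, and let $x(t)$ refer to the enlarged problem. By Remark 1(iv), $x(-h)$ has cost $-\varphi(h)$. In particular the zero vector is optimal for $0$, so $x(0)=0$.

By Proposition 2 it suffices to treat the nonzero options $(i,z)$ for which $(i,-z)$ is regular. Choose $g$ with $x_i(g-z)=g$, and put $h=z-g$. If $h=0$, then $z=g=x_i(0)=0$; hence $h\ne0$. Moreover $h$ determines $z=h+x_i(-h)$.

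Let the components of $x(-h)$ in the original classes have sum $u$ and cost $c$. The mirror component is $-h-u$, so $c-F(u+h)=-\varphi(h)$. Replacing $g$ by $z$ in class $i$ shows that $F(u+h)\le c+f_i(z)-f_i(g)$. This is (5). ∎

**Proposition 4.** *In a standard problem, the zero options together with at most $B+D-1$ others contain an optimal solution for every $t$.*

*Proof.* Increase the costs of the nonzero options slightly, so that they become linearly independent over the rationals and every new optimum is an old one. Consider the nonzero options used by the new optima, and apply Proposition 3 to the new costs.

Suppose that $(i,z)$ is used for $t$ and is assigned $h$. Replacing $z$ by $z-h$ gives

$$f_i(z)-f_i(z-h)\le F(t)-F(t-h)\le\varphi(h).$$

Thus (5) is an equality. By linear independence, this happens for at most one option for each of the $D-1$ values of $h$. At most $B$ options have no assigned element. ∎

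Any problem with real costs becomes standard after translation, a slight increase in the costs of nonzero options, and adjoining an expensive class $0$. This proves Theorem 2(b).

Proposition 3 concerns classes that have already been convolved. Instruction 3 needs a statement about the classes still to come.

**Proposition 5.** *Put the classes $1,\dots,m$ of a standard problem in random order. Let $k<m$ be a power of two, and form $\varphi$ from $f_0*\dots*f_k$. The expected number of undominated nonzero options in the classes $k+1,\dots,\min(2k,m)$ is at most $4B+10D$.*

*Proof.* At stage $j<m$, form $\varphi_j$ from the classes $0,\dots,j$, and call a nonzero option *alive* if it is undominated under $\varphi_j$. By Remark 1(iii), a dominated option stays dominated. Let $a_j$ be the average number of alive options in the $r=m-j$ remaining classes, and let $\alpha_j=\mathbb E\,a_j$. It suffices to prove that $k\alpha_k\le4B+10D$.

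Condition on the first $j\le m-2$ classes. For each remaining class $i$, apply Proposition 3 to the classes $0,\dots,j$ and $i$, breaking ties by a rule that depends only on this set of classes. Let $e_j$ be the average, over $i$, of the number of nonzero options of $i$ left unassigned. Given the set of the first $j+1$ classes, each is equally likely to be the last. Hence, without the conditioning,

$$\mathbb E\,e_j\le B/(j+1).$$

Let $M_h$ be the number of alive options of remaining classes that are assigned $h$ in this way. They lie in different classes, and $M=\sum_hM_h\ge r(a_j-e_j)$.

Take two of these options with the same $h$, named so that

$$f_i(z)-f_i(z-h)\le f_{i'}(z')-f_{i'}(z'-h).$$

If $i$ comes next, (5) shows that $(i',z')$ becomes dominated. Summed over the $r$ choices of the next class, the number of alive options that become dominated in the other classes is therefore at least

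$$\sum_h\binom{M_h}{2}\ge\frac{(M-D)_+^2}{2D},$$

where $y_+=\max(y,0)$. Removing a random class does not itself change the expected average. Thus the conditional expectation of $a_{j+1}$ is at most $a_j-(M-D)_+^2/(2Dr^2)$. By Jensen's inequality,

$$\alpha_{j+1}\le\alpha_j-\frac1{2D}\Bigl(\alpha_j-\frac B{j+1}-\frac D{m-j}\Bigr)_+^2.\tag{6}$$

In particular $\alpha_j$ is nonincreasing.

Suppose that $2\le k\le m/2$, and put $\beta_j=\alpha_j-(2B+D)/k$. If $\beta_k>0$, then for $k/2\le j<k$ inequality (6) gives $0<\beta_{j+1}\le\beta_j-\beta_j^2/(2D)$, and so

$$1/\beta_{j+1}\ge1/\beta_j+1/(2D).$$

Therefore $\beta_k\le4D/k$ in every case, and $k\alpha_k\le2B+5D$. If $k>m/2$ and $k\ge4$, use $\alpha_k\le\alpha_{k/2}$. If $k\le2$, use $\alpha_k\le D$. ∎

## 5. Solving a Problem with Few Options

We allow infinite entries in a convolution by replacing them with a large number. We also obtain a minimizing $u$ for each entry, by scaling the values and storing the index of $u$ in the low-order digits.

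**Proposition 6 (Procedure A).** *Consider a standard problem with $m$ classes and size $N$, where $m$, $N$ and the integer costs are $D^{O(1)}$. For an integer $1\le L<D$, one can compute $F$ with high probability in time*

$$\tilde O(m+ND/L+L^2T).$$

*The procedure also fixes an optimal solution for each $t$, any component of which can be retrieved in time $\tilde O(1)$.*

*Proof.* Ignore classes with only one option. Put $p=32L^2$ and $s=\lceil D/L\rceil\ge2$. Set aside the classes with more than $N/p$ nonzero options; there are fewer than $p$ of them. One trial runs as follows.

1. Assign the other classes independently and uniformly to $p$ blocks. Abandon the trial if a block has more than $(N/p)\log(4p)$ nonzero options.
2. For each block $I$, find the $s$th smallest entry $\theta_I$ of $F_I$, which may be infinite. Call the $L$ blocks with least $\theta_I$ *rich*, and let $\theta>0$ be the largest $\theta_I$ among them.
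3. For a rich block, compute $F_I$ by the usual recursion. For any other block, compute for each sum the least cost of a solution whose cost outside some one class is below $\theta$. An empty block has only the empty solution.
4. Convolve the resulting functions and the classes set aside.

*Time.* In step 2, run the usual recursion and keep only $s$ cheapest entries after each class. To see that this is exact, let $\theta'$ be the $s$th smallest entry before a class is added. Costs are nonnegative, so every new entry below $\theta'$ comes from a kept entry. The zero option preserves $s$ entries of value at most $\theta'$. Step 2 therefore takes time $\tilde O(sN)$.

The rich blocks have $\tilde O(N/L)$ options in all, so they take time $\tilde O(ND/L)$.

In any other block $I$, the value function of each subset of the classes has fewer than $s$ entries below $\theta$. We compute these entries for all the sets $I\setminus\{i\}$ by halving: add one half of the classes to the current table and recurse on the other half, then do the reverse. Each class is added $O(\log m)$ times. We combine the table for $I\setminus\{i\}$ with every option of $i$, and minimize over $i$. Over all blocks this takes time $\tilde O(sN+pD)$. Step 4 takes time $\tilde O(pT)$.

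*Correctness.* Every finite value computed is the cost of a solution. Fix an optimal solution $x$ for $t$. We show that a trial finds its value with probability at least $1/4$.

By Chernoff's bound, a sum of independent variables in $[0,1]$ with mean at most $1$ exceeds $y\ge6$ with probability at most $2^{-y}$. Hence the trial is abandoned with probability at most $1/4$.

For the classes assigned to blocks, put $c_i=f_i(x_i)$. If at least $4L$ of these are positive, choose $\tau>0$ so that the weights $w_i=\min(1,c_i/\tau)$ sum to $4L$. Otherwise let $w_i=1$ when $c_i>0$ and $w_i=0$ when $c_i=0$. The weights do not depend on the partition.

Let $Z$ be the sum of $w_iw_j$ over unordered pairs of classes in a common block. Then $\mathbb EZ\le8L^2/p=1/4$. So with probability at least $1/4$, the trial is completed and $Z<1/2$. Assume that this happens.

If fewer than $4L$ of the $c_i$ are positive, each block contains at most one of them, and step 3 accounts for $x$.

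In the other case, let $w$ be the largest weight in a block and $\omega$ the sum of its other weights. The block contributes at least

$$w\omega+(\omega^2-w\omega)/2\ge\omega^2/2$$

to $Z$, so $\omega<1$. Outside one class, the cost of $x$ in the block is thus $\tau\omega<\tau$. It remains to show that $\theta\ge\tau$.

Each block has weight less than $2$, so the blocks that are not rich have total weight more than $2L$. From their classes we can greedily form $L$ disjoint sets with weights in $[1,2)$. On each of these sets $x$ costs at least $\tau$. Join each set to a different rich block. The value function of each union has at least $s$ entries that are at most $\theta$. If $\theta<\tau$, Proposition 1 gives $Ls\le D-1$, which is false.

We perform $\Theta(\log D)$ trials and keep the best for each $t$.

*Retrieval.* Backtracking through step 4 records the contribution of every block and every class set aside, for every $t$, in time $\tilde O(pD)$. Within a block, each table entry carries its solution in a balanced binary tree indexed by the classes. A new entry differs from its predecessor in one component, so only one root-to-leaf path is copied. A component is then retrieved in time $\tilde O(1)$. ∎

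## 6. Removing One Class

By Proposition 2, we can evaluate $F_{-i}(w)$ by solving (4). Trying every option for every pair would be too slow. We show that the iteration $g\leftarrow x_i(w+g)$ finds a solution in logarithmically many steps, with few enough exceptions.

We need a theorem of Olson [16]: if $S$ is a set of distinct elements of an abelian group and no nonempty subset sums to zero, then the nonempty subsets of $S$ have at least $|S|^2/9$ different sums.

**Remark 3.** In an optimal solution of a standard problem, consider any collection of nonzero components in which no group element occurs more than $M$ times. It has at most $3\sqrt{MD}$ members.

*Proof.* Split the collection into $M$ sets $S_k$ of distinct elements. No nonempty subcollection sums to zero, since replacing it by zero options would lower the cost. Let $X_k$ be the set of subset sums of $S_k$, including $0$. Then $0$ is uniquely represented in $\sum X_k$. Olson's theorem and Remark 2 give $\sum|S_k|^2\le9D$, and the Cauchy–Schwarz inequality completes the proof. ∎

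**Proposition 7 (Procedure B).** *Consider a problem with $Q_0=G$ and size $N=\tilde O(D)$, whose number $m$ of classes and integer costs have magnitude $D^{O(1)}$. Given $r$ distinct pairs $(i,w)$ with $i\ne0$, one can, with high probability, return $F_{-i}(w)$ for all but at most $B$ of them and mark the rest unanswered. This takes one call of Procedure A and further time $\tilde O(m+r+D^{39/20})$.*

*Proof.* Translate each class to have a cheapest option $0$ of cost $0$, and isolate. This only relabels the pairs, and the original answers can be recovered from the new ones. We may thus assume that the problem is standard and that each optimum $x(t)$ is unique. Procedure A gives access to $F(t)$ and $x_i(t)$.

Put $\mu=\lceil D^{1/20}\rceil$. At most $N/\mu$ classes have more than $\mu$ options. For these we tabulate $t\mapsto t-x_i(t)$ and its inverse, in total time $\tilde O(D^2/\mu)$.

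For a pair $(i,w)$ with $|Q_i|\le\mu$, start at $g=0$ and repeat $g\leftarrow x_i(w+g)$ for $\Theta(\log D)$ steps. If no solution of (4) appears, try all options of the class.

Every regular pair is answered, so at most $B$ pairs are not. It remains to show that the iteration fails for only $\tilde O(D^2/\mu^2)$ pairs, since the exhaustive trials then cost $\tilde O(D^2/\mu)$. A class with one option never causes a failure, so at most $N$ classes are involved.

*Slow steps.* For fixed $i\neq0$ define

$$\eta(w,g)=F_{-i}(w)+f_i(g)-F(w+g).$$

This is a nonnegative integer of magnitude $D^{O(1)}$. By uniqueness, it is zero exactly when $x_i(w+g)=g$.

Given $g_0\in Q_i$, put $g_1=x_i(w+g_0)$ and $g_2=x_i(w+g_1)$. Call the step from $g_0$ *slow* if

$$g_2\ne g_1\quad\text{and}\quad\eta(w,g_1)>\tfrac12\eta(w,g_0).$$

A step that is not slow either reaches a solution of (4) or halves $\eta$. Hence the iteration can fail only for pairs having a slow step. In a slow step $\eta(w,g_0)>0$, since otherwise $g_0=g_1=g_2$.

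*Typical pairs.* Put $J=\mu^5$ and $M=\lceil D/\mu^6\rceil$. Call a group element *popular* if it is $0$ or is an option of more than $M$ classes. There are at most $1+N/M=\tilde O(\mu^6)$ popular elements.

Call $(i,t)$ *typical* if $g=x_i(t)$ is popular and, for each popular $g'\in Q_i\setminus\{g\}$, at least $J$ classes $j\ne i$ satisfy

$$x_j(t)=g,\qquad g'\in Q_j,\qquad f_j(g')-f_j(g)\le f_i(g')-f_i(g).$$

For fixed $t$, Remark 3 shows that at most $3\sqrt{MD}$ classes violate the first requirement. For fixed $t,g,g'$, order the classes having $x_j(t)=g$ and $g'\in Q_j$ by the cost difference. Only the first $J$ can violate the second requirement. Since $\mu^{20}=O(D)$, the number of pairs that are not typical is at most

$$D\bigl(3\sqrt{MD}+J\cdot\tilde O(\mu^{12})\bigr)=\tilde O(D^2/\mu^3).$$

Consequently, for all but $\tilde O(D^2/\mu^2)$ of the pairs $(i,w)$ with $|Q_i|\le\mu$, every $(i,w+g)$ with $g\in Q_i$ is typical. Call such $(i,w)$ *good*.

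*Counting slow steps.* Fix $i$, options $g_0,g_1,g_2$, and an integer $a\ge0$. Let $W$ be the set of $w$ such that $(i,w)$ is good, the step from $g_0$ is slow with these values of $g_1$ and $g_2$, and $2^a\le\eta(w,g_0)<2^{a+1}$. Put

$$d=g_2-g_1,\qquad c=f_i(g_2)-f_i(g_1).$$

Suppose that $w$ and $w'=w-\ell d$ both lie in $W$, where $1\le\ell\le J$. We allow $w'=w$.

The solution $x(w+g_1)$ uses $g_2$ in class $i$, so its other components sum to $w-d$. By typicality, we can change $\ell-1$ of them from $g_2$ to $g_1$, each change adding at most $-c$ to the cost. Their sum becomes $w'$, and therefore

$$F_{-i}(w')\le F(w+g_1)-f_i(g_2)-(\ell-1)c=F(w+g_1)-f_i(g_1)-\ell c.$$

The solution $x(w'+g_0)$ uses $g_1$ in class $i$. By typicality, we can change $\ell$ of its components from $g_1$ to $g_2$, each change adding at most $c$. Therefore

$$F(w+g_0)\le F(w'+g_0)+\ell c.$$

Adding these inequalities and rearranging gives

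$$\eta(w',g_0)+\eta(w,g_1)\le\eta(w,g_0).$$

Each term on the left exceeds half the right side, a contradiction.

The translates $W,\,W-d,\,\dots,\,W-Jd$ are thus pairwise disjoint, and $|W|\le D/J$. There are $O(N\mu^3\log D)$ choices of $i,g_0,g_1,g_2,a$. So only $\tilde O(D^2/\mu^2)$ good pairs have a slow step, as required. ∎

## 7. The Heavy Options and the Running Time

**Proposition 8.** *Suppose that $P=f_0*\dots*f_k$ and that instruction 3 is completed. With high probability, each screening ends after $O(\log D)$ rounds, and instruction 5 produces the convolution of $P$ with the whole batch.*

*Proof.* There are only polynomially many isolations and subroutine calls, each correct with high probability. It therefore suffices to analyze the method with exact subroutines and unique optima.

*Instruction 3 loses nothing.* Let $f_i'$ be the reduced class. By Remark 1(i), every deleted option is dominated by a retained one, so $f_i'\ge f_i\ge f_i'*\varphi$. Since $P*\varphi=P$, the convolution of $P$ with the batch is unchanged by the deletions.

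An optimal solution of the problem in instruction 4 is therefore optimal for $P$ together with the unreduced batch. There, each heavy option has at least $D/K$ cheaper options in its class. By Proposition 1, the solution uses fewer than $K$ heavy options.

*The deletion test.* In a round of screening, let $V$ be the value function of $R$, and $V_{-i}$ that of $R$ without class $i$. Call an option $(i,z)\in C$ *improving* if adding it alone to $R$ lowers some value of $V$. This means that

$$f_i(z)+\min_u\{V_{-i}(u)-V(u+z)\}<0 .$$

The minimum is $(V_{-i}*V^-)(-z)$, the number requested from Procedure B. Thus step (c) keeps exactly the options that are improving or unanswered.

*The number of rounds.* Let $C$ have $q>8\kappa$ members at the start of a round, and let $e$ be a random member outside $H$. Given the set $H\cup\{e\}$, the option $e$ is uniform in it. It is improving exactly when its removal from $R\cup\{e\}$ changes the value function. By Proposition 4, at most $\kappa$ nonzero options have that property. So $e$ is improving with probability less than $1/8$.

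By Markov's inequality, with probability at least $1/2$ there are at most $q/4$ improving options. At most $B\le q/8$ options are unanswered. Hence each round halves $|C|$ with probability at least $1/2$, and $O(\log D)$ rounds suffice with high probability.

*All needed options are selected.* Let $x$ be the unique optimum for some $t$ in instruction 4, and let $(i,z)$ be one of its heavy options. With probability at least $1/2$, the part containing $i$ contains no other heavy option of $x$. Suppose so.

The restriction of $x$ to this part and class $0$ is the unique optimum for its own sum. As long as $(i,z)$ remains in $C$, this restriction is available in $R\cup\{(i,z)\}$ but not in $R$. So $(i,z)$ is improving and is not deleted. It is therefore selected before the screening ends.

After $\Theta(\log D)$ partitions, with high probability this has happened for every heavy option of each of the $D$ optimal solutions. All of these solutions are then available in instruction 5. ∎

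**Proof of Theorem 1.** If $D$ is bounded or $m=1$, use the usual recursion.

If $n\ge D^3$, normalize the classes as in Section 3. For each $g\ne0$, keep only $D$ cheapest options of the form $(i,g)$. An optimal solution has at most $D-1$ nonzero components, so a discarded option can be exchanged for a kept one in a class currently at zero. At most $D^2$ nonzero options remain, and the recursion finishes in $O(n+D^3)=O(n)$ operations.

In the remaining cases use the main method. Proposition 8 gives its correctness by induction over the $\lceil\log m\rceil$ batches. By Proposition 5 and Markov's inequality, an attempt with correct tables is restarted with probability at most $1/2$. So $O(\log D)$ attempts suffice with high probability. We stop the algorithm if it exceeds the time bound below.

To carry out instruction 3, repeatedly retain the cheapest unprocessed light option of a class and delete the light options it dominates. By Remark 1(i), this retains exactly the undominated light options. The time per attempt is $\tilde O(n+N_0D/K)$.

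Instruction 4 makes $\tilde O(K)$ calls of Procedures A and B, each on a problem of size $\tilde O(D)$. Each class of the batch and each heavy option takes part in $\tilde O(1)$ calls. Instruction 5 calls Procedure A on a problem of size $\tilde O(KD)$. Since $L=K^2$, the total time is

$$\tilde O\bigl(n+D^2/K+K^5D^{2-\delta}+KD^{39/20}\bigr)=\tilde O(n+D^{2-\varepsilon}).$$

To recover a solution, read the components of the last batch from Procedure A. The component in class $0$ is the right-hand side for the preceding batch, and so on. ∎

**Values of $\delta$.** The $(\min,+)$ product of two $q\times q$ matrices with polynomially bounded integer entries can be computed in time $O(q^{2.9995})$ [1, Theorem 2]. The passage from this to convolution is known [2, 6], and we recall it briefly.

By splitting at most one cyclic factor into short and long steps, we find sets $X,Y$ of size $O(\sqrt D)$ with $X+Y=G$. For $x\in X$ and $y\in Y$,

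$$(f*f')(y+x)=\min_{y'\in Y}\ \min_{x'\in X}\{f(y+y'+x')+f'(x-x'-y')\}.$$

For each $y'$, the inner minima form one matrix product. Hence $T=\tilde O(D^{1.99975})$ and $\delta=1/4000$.

For cyclic $G$, one ordinary convolution of length $D$ suffices. Liu's algorithm for it has exponent $1.8340$, as recorded in [20, Section 1.1 and Lemma 3.9]. Thus $\delta>3/20$, and Theorem 1 gives time $\tilde O(n+D^{1.975})$.

## 8. Applying the Method to Problem (2) with Additional Constraints

Let (2) have $\nu$ variables and nonnegative integer costs of magnitude $(\nu+D)^{O(1)}$. Whenever two choices in a class give the same group element, we keep the cheaper.

*Upper bounds.* Since $DA_j=0$, we may assume that $x_j\le u_j\le D-1$, whether or not a bound was prescribed. Split $u_j$ into $O(\log D)$ integers whose subset sums are $0,1,\dots,u_j$. Each such integer $a$ gives a class with options $0$ and $aA_j$, of costs $0$ and $ac_j$.

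*Multiple-choice constraints.* For pairwise disjoint sets $S$, each constraint $\sum_{j\in S}x_j\le1$ gives one class. Its options are $0$ and the elements $A_j$ for those $j\in S$ whose variable is allowed to be positive. Hence (2), with arbitrary upper bounds and any number of these constraints, is solved for all right-hand sides, with high probability, in time $\tilde O(\nu+D^{2-\varepsilon})$.

*Nonlinear costs.* Suppose that each variable has a list of permitted values with arbitrary polynomially bounded integer costs, and that at most one variable in each of the disjoint sets may be positive. Each listed value gives at most one option. Theorem 1 applies with $n$ of the order of the total length of the lists.

*A further linear constraint.* To impose $\sum a_jx_j\le U$ with nonnegative integers $a_j$, first discard the choices that alone exceed $U$. Replace $G$ by $G\times\mathbb Z_{U+1}$ and $A_j$ by $(A_j,a_j)$, and add a large multiple of $\sum a_jx_j$ to the objective. For $0\le r\le U$, the optimum for $(t,r)$ has $\sum a_jx_j=r$ whenever this is possible. The time bound then holds with $D(U+1)$ in place of $D$.

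## 9. Concluding Remarks

The usual recursion spends $D$ operations on every option of (3). The present method spends a polylogarithmic number on each option, plus a total that is subquadratic in $D$. The recursion remains faster when $n$ is well below $D^{1-\varepsilon}$. For one right-hand side in a cyclic group, with upper bounds as the only restriction, the exponents of [5, 20] are better than ours.

Theorem 1 is randomized and requires polynomially bounded integer costs. The disjointness of the multiple-choice sets cannot simply be dropped: for overlapping sets and costs of either sign, even the trivial group gives the maximum independent set problem. We do not know whether the exponent in Theorem 1 can be lowered to that of a single convolution, or whether the dependence on $U$ in Section 8 can be removed.
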